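# Extracting Programs from Learned NetKAT Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning recovers a NetKAT automaton from an unknown network, but people read and edit NetKAT programs. This paper asks what it costs to turn the automaton into a program over the same header fields. The answer differs from the classical one for regular expressions, because a program can use the packet as memory between hops. A canonical automaton with $n$ live states over $m$ packets needs at most $\lceil n/m\rceil$ nested stars. This bound is attained, and the least nesting depth of any given language is computable. For symbolic automata with $k$ states and size $N$, we find three regimes. If fields have at least $3N^2$ values, a program of polynomial size always exists. Over bit-level headers, the worst-case overhead is $2^{\Theta(k/2^c)}$ up to polynomial factors, where $c$ counts the bits that the network never rewrites. For unicast networks the overhead is at most $k^{O(\log k)}$. This last bound extends to all languages with at most exponentially many traces, and is tight for that class.

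## 1 Introduction

Automata learning replaces a hand-written model by one inferred from observations. An automaton is a convenient input for a model checker. It is less convenient for an engineer who wants to review the model, change it, or combine it with specifications written as programs.

Moeller, Ferreira, Lu, Foster, and Silva [19] brought active learning to NetKAT [1], a language for describing packet forwarding. They prove a Myhill–Nerode theorem, which gives each NetKAT language a canonical automaton. They also give learners for these automata, for symbolic packet programs (SPPs), and for symbolic automata. All three learners return graphs. We ask: *how large, and how deeply nested, must a NetKAT program for a learned graph be?*

Some program exists, by the Kleene theorem for NetKAT [8]. The textbook construction, however, has two exponential steps. Unfolding an SPP into an expression destroys its sharing, and eliminating $k$ states costs a factor of $4^k$. A fresh field holding a program counter would avoid both steps. It would also change the packet space, so the result would no longer denote the language that was learned.

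Our starting point is that a NetKAT trace records the packet only at its ends and at each $\mathsf{dup}$. In between, a program may overwrite the header, provided that it can restore it in time. A single position in the program can therefore stand for as many automaton states as there are packets. We show how to use this memory, and we prove that nothing more can be gained from it. The contributions are as follows.

- **An Eggan theorem for NetKAT.** We characterize star height by a version of cycle rank in which $m$ vertices are deleted at a time, where $m$ is the number of packets. We deduce that NetKAT star height is computable (Section 3).
- **An exact bound for canonical automata.** With $n$ live states, height $\lceil n/m\rceil$ always suffices and is sometimes necessary (Section 4). The relevant quantity is thus the *average* number of Myhill–Nerode classes per packet, whereas the number of symbolic states is governed by the maximum.
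- **Polynomial programs for SPPs.** The sharing in an SPP can always be expressed by a star-free program of polynomial size (Section 5).
- **Three regimes for symbolic automata.** Extraction is polynomial for wide fields. Over bits it is exponential, and every read-only bit halves the exponent. For unicast networks it is at most quasi-polynomial, even when paths are exponentially long. The last result uses the freedom, noticed in [19], to merge the states of different packets in many ways (Section 6).

Proofs not given in the text appear in Appendix A.

## 2 Background on NetKAT and NetKAT Automata

Fix finite sets $F$ of fields and $V$ of values, with $|V|\ge2$. Let $\mathsf{Pk}=V^F$ and $m=|\mathsf{Pk}|$. A *trace* is a word $\alpha w\beta$, with input packet $\alpha$, log $w\in\mathsf{Pk}^*$, and output packet $\beta$. The *slices* of a set $L$ of traces are the word languages
$$L_{\alpha\beta}=\{w\mid \alpha w\beta\in L\}.$$

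### 2.1 Programs

Programs are built with $+$, $\cdot$, and ${}^*$ from the primitives $\bot$, $\top$, $f{=}v$, $f{\ne}v$, $f{\leftarrow}v$, and $\mathsf{dup}$. A test denotes the traces $\alpha\alpha$ for which $\alpha$ passes it. An assignment denotes the traces $\alpha\,\alpha[f{\leftarrow}v]$, and $\mathsf{dup}$ denotes the traces $\alpha\alpha\alpha$. Sum is union, sequencing fuses $\alpha w\beta$ and $\beta w'\gamma$ into $\alpha ww'\gamma$, and star is iteration.

For $B\subseteq F$ and $u\in V^B$, we write $B{=}u$ and $B{\leftarrow}u$ for the corresponding products of tests and of assignments. When $B=F$ we write $\mathsf{pk}{=}\alpha$ and $\mathsf{pk}{\leftarrow}\alpha$.

The *size* of a program is the number of nodes in its syntax tree. Its *height* is the nesting depth of its stars. We write $\mathrm{size}(L)$ and $\mathrm{ht}(L)$ for the minima over all programs for $L$ that use only $F$ and $V$.

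### 2.2 Automata

A *packet-state automaton* [19] has a start state $q_0(\alpha)$ for each packet, deterministic transitions labeled by packets, and a set of permitted output packets at each state. All ways of entering a state use the same packet. It accepts $\alpha w\beta$ if $w$ leads from $q_0(\alpha)$ to a state that permits $\beta$. Every NetKAT language has a unique minimal such automaton, called *canonical*. A state is *live* if it lies on an accepting run, and $n$ denotes the number of live canonical states.

An *SPP* [20] is a rooted acyclic graph with leaves $\top$ and $\bot$. Each inner node has a field $f$, and fields increase along paths in a fixed order. A node lists test values $v_i$, outputs $w_{ij}$ for each $v_i$, and default outputs $w_j$. These are its *keys*. Each outgoing edge $e$ carries a program $g_e$ of one of the forms
$$f{=}v_i\cdot f{\leftarrow}w_{ij},\qquad \Big(\prod_i f{\ne}v_i\Big)\cdot f{\leftarrow}w_j,\qquad \prod_i f{\ne}v_i\cdot\prod_j f{\ne}w_j .$$
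The first two kinds are *writing edges*. The third is the node's unique *default edge*. The SPP denotes the sum, over paths from the root to $\top$, of the products of the edge programs. Its size is its number of nodes and keys. Every relation on packets has an SPP.

A *symbolic NetKAT automaton* (SNKA) has $k$ states, a start state $s_0$, and SPPs $\delta(s,s')$ and $\varepsilon(s)$. For each $s$, the relations $\delta(s,s')$ are pairwise disjoint. A run is a sequence of *configurations* $(s_0,\alpha_0),\dots,(s_\ell,\alpha_\ell)$ with $(\alpha_i,\alpha_{i+1})\in\delta(s_i,s_{i+1})$. It accepts $\alpha_0\cdots\alpha_\ell\beta$ if $(\alpha_\ell,\beta)\in\varepsilon(s_\ell)$.

The size $N$ of an SNKA is the sum of the sizes of its $k^2+k$ labels. A configuration determines which continuations are accepted, so $n\le km$.

### 2.3 Two Classical Facts

A *flowchart* is a graph with program-labeled edges, an entry, and an exit. It denotes the union, over paths from entry to exit, of the products of the labels. A program is a regular expression over the alphabet of primitives, and its meaning depends only on the words that this expression denotes. Two classical facts therefore carry over. The first is state elimination. The second is the star height lemma of Gruber and Holzer ([10]; see [11, Lemma 4]).

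**Lemma 2.1.**

(a) *A flowchart with $t$ inner nodes, no parallel edges, and star-free labels of size at most $S$ has a program of height at most $t$ and size $O(4^tS)$.*

(b) *Every NetKAT language satisfies $\mathrm{ht}(L)\le3\log_2(\mathrm{size}(L)+1)$.*

Throughout, NFAs may have empty moves, and SCC means strongly connected component.

## 3 Eggan's Theorem for NetKAT

Eggan [6] proved that the star height of a regular language is the least cycle rank of an NFA for it. For NetKAT we need a rank that allows several vertices to be deleted together.

**Definition 3.1 ($m$-rank).** A digraph has $m$-rank at most $0$ if it has no cycles or loops. It has $m$-rank at most $h+1$ if every SCC $C$ contains a set $X$ of at most $m$ vertices such that $C-X$ has $m$-rank at most $h$. We write $r_m(G)$ for the least such bound.

Cycle rank is $r_1$. By induction, $r_m$ does not increase on passing to a subgraph, and it equals the maximum of its values on the SCCs.

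**Definition 3.2.** The class $\mathcal H_h$ consists of the finite unions of finite concatenations of *factors*. A factor is a single letter of $\mathsf{Pk}$ or, if $h\ge1$, an entry $(A^*)_{ij}$, where $A$ is an $m\times m$ matrix over $\mathcal H_{h-1}$.

Thus $\mathcal H_0$ is the class of finite languages, and $\mathcal H_{h-1}\subseteq\mathcal H_h$.

**Theorem 3.3 (Eggan for NetKAT).** *The following are equivalent.*

1. $\mathrm{ht}(L)\le h$.
2. *Every slice of $L$ has an NFA of $m$-rank at most $h$.*
3. *Every slice of $L$ belongs to $\mathcal H_h$.*

*Proof.* $(1\Rightarrow2)$ By Eggan's theorem, the program has an NFA $G$ over the alphabet of primitives with $r_1(G)\le h$. Form an NFA on pairs $(x,\gamma)$ of a state of $G$ and a packet. Empty moves, passing tests, and assignments become empty moves that update $\gamma$ accordingly. A $\mathsf{dup}$ becomes a move reading $\gamma$. With initial packet $\alpha$ and final packet $\beta$, this NFA accepts $L_{\alpha\beta}$.

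Each of its SCCs projects into an SCC of $G$. Deleting a state $x$ of $G$ is matched by deleting the $m$ pairs $(x,\gamma)$. Induction on $h$ bounds the $m$-rank by $h$.

$(2\Rightarrow3)$ We show by induction that in a graph of $m$-rank at most $h$, the labels of paths between any two vertices form a language in $\mathcal H_h$. This is clear for $h=0$. A path crosses between SCCs boundedly often, so it suffices to treat one SCC $C$, with its set $X$.

For $x,y\in X$, let $A_{xy}$ collect the labels of paths from $x$ to $y$ whose interior lies in $C-X$. Then $A_{xy}\in\mathcal H_{h-1}$. Pad $A$ with empty entries to size $m$. Paths avoiding $X$ are covered by induction. Any other path consists of a part up to its first visit to $X$, a part described by $A^*$, and a part after its last visit. The outer parts are again covered by induction.

$(3\Rightarrow1)$ For $K\in\mathcal H_h$ we build a program $p_K$ of height at most $h$ that denotes $\{\alpha w\beta\mid w\in K,\ \alpha,\beta\in\mathsf{Pk}\}$. For the empty word use $\mathsf{any}=\sum_\gamma\mathsf{pk}{\leftarrow}\gamma$. For a letter $\gamma$ use $\mathsf{pk}{\leftarrow}\gamma\cdot\mathsf{dup}\cdot\mathsf{any}$. Union and concatenation become $+$ and $\cdot$. Index matrices by packets, and translate $(A^*)_{ij}$ as
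$$\mathsf{pk}{\leftarrow}i\cdot\Big(\sum_{u,v}\mathsf{pk}{=}u\cdot p_{A_{uv}}\cdot\mathsf{pk}{\leftarrow}v\Big)^{*}\cdot\mathsf{pk}{=}j\cdot\mathsf{any}.$$
Then $\sum_{\alpha,\beta}\mathsf{pk}{=}\alpha\cdot p_{L_{\alpha\beta}}\cdot\mathsf{pk}{=}\beta$ denotes $L$. ∎

**Example 3.4.** Let the header be one bit $f$. Consider the logs in which $1$ increments and $0$ decrements a hidden counter that starts and ends at $0$ and stays within $\{0,\dots,4\}$. The automaton is a two-way path on five vertices, which has cycle rank two. Its $2$-rank is one, since deleting the values $1$ and $3$ leaves no cycle.

Put $u=f{\leftarrow}1\cdot\mathsf{dup}$, $d=f{\leftarrow}0\cdot\mathsf{dup}$, and $e=ud+du$. The following program produces exactly these logs. Between iterations it stores the counter value, $1$ or $3$, in $f$:
$$\top+u\cdot f{\leftarrow}0\cdot\big(f{=}0\cdot(e\cdot f{\leftarrow}0+uu\cdot f{\leftarrow}1)+f{=}1\cdot(e\cdot f{\leftarrow}1+dd\cdot f{\leftarrow}0)\big)^*\cdot f{=}0\cdot d .$$

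Condition 2 ranges over infinitely many NFAs, so it does not give an algorithm. Condition 3 does, once Kirsten's reduction to limitedness [15] is extended to matrix stars.

**Theorem 3.5.** *Given a NetKAT program or automaton for $L$, one can compute $\mathrm{ht}(L)$.*

## 4 Extracting Programs from Canonical Automata

### 4.1 The Upper Bound

State elimination on a canonical automaton gives height $n$ and a factor $4^n$ in size. We can instead eliminate $m$ states at a time.

**Theorem 4.1.** *A language with $n$ live canonical states has a program of height at most $\lceil n/m\rceil$ and size $O(4^{\lceil n/m\rceil}m^2|F|)$.*

*Proof.* Name the live states by distinct pairs $(i,\gamma)$ with $1\le i\le\lceil n/m\rceil$ and $\gamma\in\mathsf{Pk}$. Build a flowchart whose inner nodes are the indices $i$, with the following summands on its edges.

- A transition from $(i,\gamma)$ to $(j,\gamma')$ reading $\beta$ contributes $\mathsf{pk}{=}\gamma\cdot\mathsf{pk}{\leftarrow}\beta\cdot\mathsf{dup}\cdot\mathsf{pk}{\leftarrow}\gamma'$ to the edge $i\to j$.
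- A start state $q_0(\alpha)=(i,\gamma)$ contributes $\mathsf{pk}{=}\alpha\cdot\mathsf{pk}{\leftarrow}\gamma$ to the edge from the entry to $i$.
- An output $\beta$ permitted at $(i,\gamma)$ contributes $\mathsf{pk}{=}\gamma\cdot\mathsf{pk}{\leftarrow}\beta$ to the edge from $i$ to the exit.

Being at node $i$ with packet $\gamma$ corresponds exactly to being in state $(i,\gamma)$. Each edge has at most $m^2$ summands, so Lemma 2.1(a) applies. ∎

### 4.2 Optimality of the Bound

A lower bound must cover every NFA for a slice. We use graphs whose cycles no NFA can simplify, extending an argument of McNaughton [18].

**Definition 4.2 (Rigid graph).** Let $G$ be a strongly connected digraph with at least one edge and a base vertex $o$. Its edges are labeled by packets, and edges leaving the same vertex have distinct labels. Let $K(G)$ be the set of labels of closed walks at $o$. We call $G$ *rigid* if one of the following holds.

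- **(R1)** Edges entering the same vertex have distinct labels.
- **(R2)** Every vertex carries a packet, which labels all edges entering it. The in-neighbors of any vertex carry distinct packets. No two vertices have two common out-neighbors.

**Lemma 4.3.** *If $G$ is rigid and $K(G)$ is a slice of $L$, then $\mathrm{ht}(L)\ge r_m(G)$.*

The next lemma bounds the rank of a graph that is hard to break apart.

**Lemma 4.4.** *Let $a\ge2$ and $t\ge0$ be integers. Suppose that whenever $|X|\le tm$, the graph $G-X$ has exactly one SCC $C_X$ with at least $a$ vertices. Then $r_m(C_\emptyset)\ge t+1$.*

A sparse random graph on the set of configurations satisfies the hypotheses of both lemmas after a few edges are deleted. This shows that the height in Theorem 4.1 cannot be lowered even by one.

**Theorem 4.5.** *For every $k\ge1$ and every sufficiently large packet space, some SNKA with $k$ states has a language satisfying $\mathrm{ht}(L)=\lceil n/m\rceil=k$.*

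The factor $4^{\lceil n/m\rceil}$ is also optimal up to its base, already for a fixed header. This follows from Theorem 6.3 below with $b=1$ and $c=0$.

## 5 Extracting Programs from Symbolic Packet Programs

Theorem 4.1 enumerates the packet space. To obtain bounds in terms of symbolic size, we first treat a single SPP. Once an SPP has processed a field, it never reads that field again. The field can then hold the current node, while the position in the program remembers the value to be written at the end.

**Theorem 5.1.** *Every SPP of size $N$ has an equivalent program of size $\mathrm{poly}(N)$ without star or $\mathsf{dup}$. The polynomial does not depend on $F$ or $V$.*

*Proof.* We may assume that the leaf $\top$ occurs. Let $B$ be a set of fields with $|V|^{|B|}\ge N$, and give the nodes distinct codes $\langle x\rangle\in V^B$. Say that a node is *below* $B$ if it is a leaf or its field follows every field of $B$. Define
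$$\mathsf{run}_B=\Big(\top+\sum_{e\colon x\to y}B{=}\langle x\rangle\cdot g_e\cdot B{\leftarrow}\langle y\rangle\Big)^{N}\cdot B{=}\langle\top\rangle ,$$
where the sum ranges over edges whose source is below $B$. These $g_e$ do not mention $B$. Hence, for $x$ below $B$, the program $B{\leftarrow}\langle x\rangle\cdot\mathsf{run}_B\cdot B{\leftarrow}w$ sets $B$ to $w$ and executes the SPP rooted at $x$.

Suppose that $|V|\ge N$. The default edges from the root form a single path. If it ends in $\top$, take the product of its labels as one summand. Every other path leaves it by a writing edge $e$, which writes some $w$ to some $f$ and leads to some $y$. For each such $e$, add the summand
$$d_e\cdot g_e\cdot f{\leftarrow}\langle y\rangle\cdot\mathsf{run}_{\{f\}}\cdot f{\leftarrow}w,$$
where $d_e$ is the product of the default labels before $e$.

Now suppose that $|V|<N$. Choose the least $b$ with $|V|^b\ge N$, so that $|V|^b<N^2$. If the SPP mentions fewer than $b$ fields, list its input–output pairs on those fields. Otherwise let $B$ consist of the first $b$ mentioned fields, and take
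$$\sum_{(u,w,x)}B{=}u\cdot B{\leftarrow}\langle x\rangle\cdot\mathsf{run}_B\cdot B{\leftarrow}w .$$
The sum ranges over triples for which some path from the root turns $u$ into $w$ and has $x$ as its first node below $B$. There are at most $N^5$ triples. ∎

From now on, an SPP inside a program stands for its translation by Theorem 5.1.

## 6 Extracting Programs from Symbolic NetKAT Automata

An automaton returns to each field at every hop, so the previous argument does not apply directly. We give three ways of finding room for its state. Throughout, $L$ is accepted by an SNKA with $k$ states and size $N$.

### 6.1 Wide Fields

A wide field that holds one of the automaton's constants has room for a program counter as well. If no field holds a constant, the automaton's behavior is very simple until it writes one.

**Theorem 6.1.** *If $|V|\ge3N^2$, then $L$ has a program of height at most one and size $\mathrm{poly}(N)$.*

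*Proof.* We first expand the SNKA into a flowchart. Give each label its own copy of its SPP. Subdivide edges so that each carries one primitive, sharing the tests $f{=}v_i$ and the chain of tests $f{\ne}v_i$ within a node. Join each state to the roots of its labels by $\top$-edges. Join the leaf $\top$ of $\delta(s,s')$ to $s'$ by a $\mathsf{dup}$-edge, and the leaf $\top$ of $\varepsilon(s)$ to the exit by a $\top$-edge. The result has at most $3N$ nodes and $O(N)$ edges.

Let $C$ be the set of constants mentioned, so $|C|\le N$. Choose distinct codes $\langle x,c\rangle\in V$ for nodes $x$ and constants $c$. For each mentioned field $f$, put
$$\mathsf{step}_f=\sum_{x\xrightarrow{e}y}\ \sum_{c,c'\in C}f{=}\langle x,c\rangle\cdot f{\leftarrow}c\cdot e\cdot f{=}c'\cdot f{\leftarrow}\langle y,c'\rangle,$$
$$\mathsf{tail}(x)=\sum_f\Big(\sum_{c}f{=}c\cdot f{\leftarrow}\langle x,c\rangle\Big)\cdot\mathsf{step}_f^{\,*}\cdot\Big(\sum_c f{=}\langle\mathrm{exit},c\rangle\cdot f{\leftarrow}c\Big).$$
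Call a packet *generic* if it passes $\mathsf{gen}=\prod_f\prod_{c\in C}f{\ne}c$, where $f$ ranges over mentioned fields. In the flowchart, a field with a value in $C$ keeps a value in $C$. So $\mathsf{tail}(x)$ produces exactly the traces from $x$ to the exit whose input is not generic.

On a generic packet, all equality tests fail, while all inequality tests and $\top$-edges pass. Let $R_s$ be the set of nodes reachable from state $s$ along edges of the latter two kinds. Generic packets exist, so by determinism at most one $\mathsf{dup}$-edge leaves $R_s$. Before the first assignment, the sequence of states is therefore fixed, and it is finite or eventually periodic. The hop counts at which it visits $s$ are described by a program $U_s$ of the form $\bot$, $\mathsf{dup}^a$, or $\mathsf{dup}^a\cdot(\mathsf{dup}^b)^*$, with $a,b\le k$.

Let $o_s$ be $\top$ if the exit lies in $R_s$, and $\bot$ otherwise. Splitting each execution on a generic input at its first assignment shows that $L$ is denoted by
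$$\mathsf{tail}(s_0)+\mathsf{gen}\cdot\sum_sU_s\cdot\Big(o_s+\sum_{x\in R_s,\ x\xrightarrow{f\leftarrow v}y}f{\leftarrow}v\cdot\mathsf{tail}(y)\Big).$$
This program has polynomial size and no nested stars. ∎

### 6.2 Read-Only Fields

A field is *read-only* if it is constant along every trace of $L$. Its value may be arbitrary, and forwarding may depend on it. A destination address is the usual example.

**Theorem 6.2.** *Let $B$ be a set of read-only fields and let $W=|V|^{|B|}$. Then $L$ has a program of height at most $\lceil k/W\rceil$ and size $4^{\lceil k/W\rceil}\,\mathrm{poly}(N)$.*

*Proof.* By Theorem 6.1, we may assume $|V|<3N^2$. Dropping fields from $B$ while keeping $W\ge k$, we may also assume $W\le k|V|$. Name the states by distinct pairs $(i,z)$ with $1\le i\le\lceil k/W\rceil$ and $z\in V^B$, and let $s_0=(i_0,z_0)$.

For each $u\in V^B$, build a flowchart on the indices $i$. The edge $i\to j$ has label
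$$\sum_{z,z'}B{=}z\cdot B{\leftarrow}u\cdot\delta\big((i,z),(j,z')\big)\cdot B{=}u\cdot\mathsf{dup}\cdot B{\leftarrow}z'.$$
The edge from the entry to $i_0$ has label $B{=}u\cdot B{\leftarrow}z_0$. The edge from $i$ to the exit has label $\sum_zB{=}z\cdot B{\leftarrow}u\cdot\varepsilon(i,z)$. This flowchart produces the traces of $L$ on which $B$ equals $u$. Apply Lemma 2.1(a) and sum over $u$. ∎

So $\lceil\log_2k\rceil$ read-only bits make extraction polynomial. The whole trade-off is optimal, however many other bits the header has.

**Theorem 6.3.** *Let $V=\{0,1\}$, let $k$ be a power of four, and let $b\ge1$ and $c\ge0$. There is an SNKA with $k$ states and size $O(k^2b)$, over $2b+3+c$ fields of which $c$ are read-only, such that*
$$\mathrm{ht}(L)\ge\frac{k}{576\cdot2^c}\qquad\text{and}\qquad\mathrm{size}(L)\ge2^{k/(1728\cdot2^c)}-1.$$

The proof uses only traces on which the $c$ bits are zero. In the worst case, bits known to start at zero are therefore no more useful than read-only bits with arbitrary contents, up to the constant in the exponent and polynomial factors.

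### 6.3 Unicast Networks

Call $L$ *unicast* if every packet is the input of at most one trace. Such a language is finite, but it may rewrite every field, and its runs may have nearly $km$ steps. The classical bound for finite languages [7] uses repeated squaring. Here it gives $k^{O(\log km)}$, which is exponential in the header width.

**Theorem 6.4.** *If $L$ is finite and nonempty, it has a program of height at most two and size $k^{O(\log k)}\,\mathrm{poly}(N,\log|L|)$. If $L$ is unicast, the size is $k^{O(\log k)}\,\mathrm{poly}(N)$.*

The idea comes from the state merging step of [19]. States belonging to different packets may be grouped in many ways. Given a function $\theta$ from packets to states, we can group all configurations $(\theta(\alpha),\alpha)$ into one state. Call these configurations *$\theta$-marked*. At a marked configuration, the packet alone identifies the state. If $\theta$ is random enough, every run is marked frequently. The next lemma provides such functions with small programs.

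**Lemma 6.5.** *Let $k$ be a power of two, and let $\mathcal A$ be a family of fewer than $2^\Lambda$ sets, each of at most $T$ packets. There is a distribution on functions $\theta$ from packets to the $k$ states with two properties.*

1. *The restriction of $\theta$ to each member of $\mathcal A$ is uniformly random.*
2. *Each predicate $\theta(\mathsf{pk})=s$ is expressed by a star-free test $[\theta{=}s]$ of size $\mathrm{poly}(|F|,|V|,T,\Lambda,k)$.*

*Proof of Theorem 6.4.* By Theorem 6.1, assume $|V|<3N^2$. Discard unmentioned fields, since a program over the remaining fields works unchanged. Then $\log m=O(N\log N)$. A unicast language has at most $m$ traces, so the second claim follows from the first. Pad $k$ to a power of two that is at least $2$.

*Segments.* A *segment* is a contiguous part of an accepting run. Its configurations are distinct, since a repetition would make $L$ infinite. There are thus at most $|L|(km)^2$ segments. Choose the least integer $\Lambda$ with $2^\Lambda>|L|(km)^2$, and put
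$$T_1=k\Lambda,\qquad T_2=\lceil k\ln(2T_1+2)\rceil .$$
Apply Lemma 6.5 to the packet sets of all segments with at most $T_1+1$ configurations. Suppose such a segment has $T$ configurations, of which $t_\alpha$ carry packet $\alpha$. The probability that none is marked is
$$\prod_\alpha(1-t_\alpha/k)\le e^{-T/k}.$$

*Choosing the marks.* By a union bound, some $\theta_0$ marks one of every $T_1$ consecutive configurations of every accepting run. Next fix a segment of at most $T_1$ steps. With probability at least $1-(T_1+1)e^{-T_2/k}\ge1/2$, a random $\theta$ marks one of every $T_2$ consecutive configurations of that segment. By another union bound, there are $\theta_1,\dots,\theta_\Lambda$ such that each such segment has this property for some $\theta_i$.

*Building the program.* We use $k\times k$ matrices of programs. Let $\Delta(s,s')=\delta(s,s')\cdot\mathsf{dup}$. A matrix $P$ is *sound* if it is contained entrywise in $\Delta^*$. It *handles* a segment from state $s$ to state $s'$ if $P(s,s')$ produces the corresponding trace of $\Delta^*(s,s')$. Define
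$$J_\theta(P)(s,s')=P(s,s')+\Big(\sum_tP(s,t)\,[\theta{=}t]\Big)\Big(\sum_{t,t'}[\theta{=}t]\,P(t,t')\,[\theta{=}t']\Big)^{*}\Big(\sum_t[\theta{=}t]\,P(t,s')\Big).$$
Adjacent tests force the states on their two sides to agree, so $J_\theta$ preserves soundness. Moreover, $J_\theta(P)$ handles a segment whenever $P$ handles the pieces obtained by cutting it at its $\theta$-marks. Put
$$P_0=(I+\Delta)^{2^{\lceil\log_2T_2\rceil}},\qquad P_1=\sum_{i=1}^{\Lambda}J_{\theta_i}(P_0),\qquad P_2=J_{\theta_0}(P_1).$$
All three are sound. The matrix $P_0$ handles segments of at most $T_2$ steps. Hence $P_1$ handles those of at most $T_1$ steps, and $P_2$ handles all segments. So $\sum_sP_2(s_0,s)\cdot\varepsilon(s)$ denotes $L$.

*Size.* Squaring a matrix multiplies the size of its entries by at most $4k$. The program therefore has size $(4k)^{\lceil\log_2T_2\rceil}\mathrm{poly}(N,\Lambda)$. With $x=\log_2k$ and $y=\log_2\log_2(2k\Lambda)$, the first factor is $2^{O(x^2+xy)}$. Since $xy\le x^2+y^2$ and $2^{O(y^2)}=O(k\Lambda)$, the bound follows. ∎

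For finite languages the exponent is optimal. We obtain this by transferring a lower bound of Gruber and Johannsen [12].

**Theorem 6.6.** *For infinitely many $k$, there is an SNKA over one bit, with $k$ states and size $O(k^2)$, such that $|L|\le2^{k+2}$ and $\mathrm{size}(L)=k^{\Omega(\log k)}$.*

These languages are not unicast. We do not know whether unicast languages always have programs of polynomial size.

## 7 Practical Concerns

**Which bound applies.** The model of the largest topology learned in [19] has two states, apart from a drop state, and complicated SPPs. For such models Theorem 5.1 is the relevant result. Theorem 6.2 keeps extraction polynomial as the number of states grows, provided that the network preserves a few address bits. We have not optimized the polynomials or implemented the constructions.

**What the programs describe.** Extracted programs restore the true header before every $\mathsf{dup}$. They specify the observed traces exactly. They do not remove the tags that stateless switches would need in order to implement those traces.

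**Extended operators.** Our lower bounds concern the core language used in [19]. They do not cover the intersection and difference operators of [20].

## 8 Related Work

We know of no earlier study of the size or star height of programs extracted from NetKAT automata. Several neighboring lines of work supply ideas that we use.

**NetKAT Automata.** Foster et al. [8] prove that programs and automata are equally expressive. KATch [20] introduces SPPs and symbolic automata, and Moeller et al. [19] add canonical automata and learning. Recent work on weighted NetKAT translates programs into automata and decision diagrams [17, 22]. The compiler of Smolka et al. [21] turns automata into local programs by storing the state in an extra field, which our setting excludes.

**Size of Regular Expressions.** Ehrenfeucht and Zeiger [7] give the exponential lower bound for conversion from automata, and the quasi-polynomial upper bound for finite languages. Gruber and Holzer [10] derive size bounds from star height using expanders and pursuit games. Lemma 4.4 and Theorem 6.3 follow their method, with $m$-rank in place of cycle rank. The classical bounds do not transfer unchanged to large headers, as Theorems 6.1 and 6.2 show.

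**Star Height.** Decidability for regular expressions is due to Hashiguchi [13]. Our proof of Theorem 3.5 follows Bojańczyk's presentation [3] of Kirsten's reduction [15]. The case (R1) of Lemma 4.3 with $m=1$ is McNaughton's argument [18].

**Auxiliary Variables.** Fresh variables reduce any flowchart to one loop, a fact associated with Böhm and Jacopini [2]. Kozen and Tseng [16] show that such variables can be necessary for while programs. KAT+B! [9] adds mutable tests and identifies the resulting algebra with a matrix algebra, a viewpoint also used in Theorem 3.3. Using occupied memory and restoring it afterward is the theme of catalytic computation [4].

**Marking Long Paths.** Random marks on long paths appear in parallel reachability [23], and marks selected by a predicate on the current value appear in collision search [24]. In Theorem 6.4 the marks serve to make the control state recoverable from the packet.

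## 9 Conclusion

The cost of turning a learned NetKAT automaton into a program depends on how much of its state fits in the packet between hops. This gives an exact characterization of star height, a sharp bound in terms of the canonical automaton, and three regimes for program size. Two questions remain: whether the unicast bound can be made polynomial, and how much intersection and difference can shorten the programs.

## A Omitted Proofs

### A.1 Computing Star Height

A *cost automaton* is a nondeterministic automaton without empty moves that has finitely many ordered counters. Transitions may increment or reset a counter, and doing either resets all lower counters. The *value* of a run is the largest counter value it reaches. We use the following theorem [15; see also 3]: given a cost automaton and a regular language $K$, it is decidable whether there is a $d$ such that every word of $K$ has an accepting run of value at most $d$.

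*Proof of Theorem 3.5.* By Theorem 3.3, it suffices to decide whether a regular language $K$ lies in $\mathcal H_h$. Take a morphism $\eta$ from $\mathsf{Pk}^*$ to a finite monoid $M$ with $K=\eta^{-1}(\eta(K))$. Subsets of $M$ have unions, products, and stars, and so do matrices of subsets.

For $Z\subseteq M$, define $K_h^d(Z)$ by induction on $h$. It is the union of all concatenations of at most $d$ typed factors whose types multiply to a subset of $Z$. A typed factor is one of the following.

- A letter $\gamma$, with type $\{\eta(\gamma)\}$.
- If $h\ge1$, a language $(A^*)_{ij}$ with type $(Y^*)_{ij}$. Here $Y$ is any $m\times m$ matrix of subsets of $M$, and $A_{uv}=K_{h-1}^d(Y_{uv})$.

These languages increase with $d$. There are finitely many typed factors, so induction gives $K_h^d(Z)\in\mathcal H_h$ and $\eta(K_h^d(Z))\subseteq Z$.

Conversely, every $J\in\mathcal H_h$ is contained in $K_h^d(\eta(J))$ for large $d$. To see this, take any factor $(A^*)_{ij}$ in a description of $J$ and put $Y_{uv}=\eta(A_{uv})$. Its image under $\eta$ is $(Y^*)_{ij}$, and by induction $A_{uv}\subseteq K_{h-1}^d(Y_{uv})$ for large $d$. The types in each concatenation multiply to the image of that concatenation, which lies in $\eta(J)$. It follows that
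$$K\in\mathcal H_h\iff K\subseteq K_h^d(\eta(K))\text{ for some }d.$$

We now build an automaton for each pair $(h,Z)$, with counters $0,\dots,h$ and with empty moves. It stores the product of the types chosen so far, and may stop when this product is contained in $Z$. To begin a factor, it increments counter $h$ and guesses either a letter, which it reads, or a triple $(Y,i,j)$. In the second case it keeps an index $u$, initially $i$. It repeatedly guesses $v$, resets the lower counters, runs the automaton for $(h-1,Y_{uv})$, and sets $u$ to $v$. It may finish the factor when $u=j$. By induction, a word has an accepting run of value at most $d$ exactly when it belongs to $K_h^d(Z)$.

It remains to remove empty moves. Replace each path that reads one letter by a single transition. For each counter, this transition resets if the path resets, and otherwise increments if the path increments. This does not increase values. In the other direction, fix one witnessing path for each new transition, and let $\ell$ bound their lengths. A new run of value $d$ expands to an old run of value at most $\ell(d+2)$. The empty word does not affect boundedness, so the cited theorem applies to $K$ with that word removed. ∎

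### A.2 Lower Bounds on Height

*Proof of Lemma 4.3.* Let $A$ be an NFA for $K(G)$. By Theorem 3.3 it suffices to show $r_m(A)\ge r_m(G)$. We may assume that every state lies on an accepting run.

We first assign a vertex $\varphi(p)$ to each state $p$, with the following property:

> $(*)$ If an accepting run on the label of a closed walk $x_0x_1\cdots x_\ell$ at $o$ is in state $p$ after $i$ letters, then $\varphi(p)$ is $x_i$ or $x_{i+1}$.

Each word leading to $p$ labels a unique walk from $o$. Let $P$ be the set of endpoints of these walks. Every word accepted from $p$ labels a walk to $o$ from every vertex of $P$. If $P=\{x\}$, put $\varphi(p)=x$. Under (R1) this is always the case, since a walk to $o$ can be recovered backward from its label.

Otherwise (R2) holds and $|P|\ge2$. A word $w$ accepted from $p$ is then nonempty. Reading $w$ backward from $o$ determines every vertex of its walk except the first. The second vertex is therefore a common out-neighbor of all of $P$. There is only one such vertex, so it does not depend on $w$. Take it as $\varphi(p)$.

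Let $C$ be a strongly connected subgraph of $G$ with an edge. A subgraph $H$ of $A$ *realizes* a walk $\pi$ if, for some closed walk $\sigma\pi\tau$ at $o$, an accepting run on its label reads the part $\pi$ along a path in $H$. Say that $H$ *covers* $C$ if it realizes every walk of $C$. Then $A$ covers $G$. We prove by induction on $h$ that if $H$ covers $C$ and $r_m(H)\le h$, then $r_m(C)\le h$.

First, some SCC $H'$ of $H$ covers $C$. If not, choose for each SCC a walk of $C$ that it fails to realize. Let $\omega$ be a nonempty closed walk of $C$ containing all of them. A path realizing $\omega^{|H|}$ changes SCC fewer than $|H|$ times, where $|H|$ counts states. It therefore reads one copy of $\omega$ within one SCC, a contradiction.

Since $C$ has arbitrarily long walks, $H'$ has a cycle, and so $h\ge1$. Choose $X$ with $|X|\le m$ and $r_m(H'-X)\le h-1$. Let $C'$ be an SCC of $C-\varphi(X)$ with an edge, and let $\pi$ be a walk in $C'$. Extend $\pi$ by one edge of $C'$ and realize the extension in $H'$. By $(*)$, the part reading $\pi$ visits only states $p$ with $\varphi(p)\in C'$, so it avoids $X$. Thus $H'-X$ covers $C'$, and $r_m(C')\le h-1$ by induction. Since $|\varphi(X)|\le m$, we get $r_m(C)\le h$. ∎

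*Proof of Lemma 4.4.* We show by downward induction on $j\le t$ that $|X|\le jm$ implies $r_m(C_X)\ge t+1-j$. For $j=t$, the component $C_X$ has at least two vertices and so has a cycle. Let $j<t$, and let $Y\subseteq C_X$ have at most $m$ vertices. By uniqueness, $C_{X\cup Y}\subseteq C_X-Y$. Hence $r_m(C_X-Y)\ge t-j$ for every such $Y$, as required. ∎

*Proof of Theorem 4.5.* Fix $k$, let $m$ be large, and put $a=\lfloor m/3\rfloor$. On the vertex set $\{1,\dots,k\}\times\mathsf{Pk}$, make each ordered pair of distinct vertices an edge independently with probability $100k/m$.

For disjoint sets $A,B$ of size $a$, the expected number of edges from $A$ to $B$ is at least $10km$. By the Chernoff bound, there are fewer than $5km$ with probability at most $e^{-5km/4}$. There are at most $3^{km}$ such pairs. So with probability tending to one, every pair has at least $5km$ edges.

Consider three patterns:

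- two edges from one vertex to vertices with the same packet;
- two edges into one vertex from vertices with the same packet;
- two vertices with two common out-neighbors.

There are $O_k(m^2)$ possible patterns of the first two kinds, each needing two edges. There are $O_k(m^4)$ of the third kind, each needing four. The expected number present is thus $O_k(1)$, and with probability tending to one it is less than $m$. Delete one edge from each. We obtain a graph $G$ without these patterns that has an edge from $A$ to B for all disjoint sets $A,B$ of size at least $a$.

Let $|X|\le(k-1)m$, so that $G-X$ has at least $3a$ vertices. It has at most one SCC of size at least $a$, since two would be joined in both directions. Suppose it has none. List its SCCs in topological order, and take the shortest initial part with at least $a$ vertices. This part has fewer than $2a$ vertices, so at least $a$ remain. No edge leads from them into the initial part, a contradiction. Lemma 4.4 now gives an SCC $C$ of $G$ with $r_m(C)\ge k$.

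Choose $o=(s_0,\alpha)\in C$. Define an SNKA by letting $\delta(s,s')$ relate $\beta$ to $\gamma$ when $(s,\beta)\to(s',\gamma)$ is an edge. It is deterministic because the first pattern is absent. Let $\varepsilon(s_0)=\top$, and let all other observations be $\bot$. Then $L_{\alpha\alpha}=K(C)$, and $C$ satisfies (R2). Lemma 4.3 and Theorem 4.1 give $k\le\mathrm{ht}(L)\le\lceil n/m\rceil\le k$. ∎

*Proof of Theorem 6.3.* Write $k=4^a$ and $R=2^{a+b}$. Let $G$ be the Margulis–Gabber–Galil graph on $\mathbb Z_R^2$, whose edges are given by the eight bijections
$$(x,y)\mapsto(x\pm(2y+e),\,y),\qquad(x,y)\mapsto(x,\,y\pm(2x+e)),\qquad e\in\{0,1\}.$$
It is symmetric and $8$-regular, with second eigenvalue at most $5\sqrt2$ [14, Theorem 8.2]. Put $\nu=R^2$. Every set $A$ of at most $\nu/2$ vertices has at least $(8-5\sqrt2)|A|/2$ edges leaving it, and hence at least $|A|/18$ outside neighbors.

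If $|X|<\nu/72$, then $G-X$ has a component with more than $\nu/2$ vertices. Otherwise some union of components would have between $\nu/4$ and $\nu/2$ vertices, and its at least $\nu/72$ outside neighbors would all lie in $X$. Lemma 4.4 gives $r_m(G)\ge\nu/(72m)$.

We now describe the SNKA. Its state holds the high $a$ bits of $x$ and of $y$. The packet holds a three-bit name of a bijection, the low $b$ bits of $x$ and of $y$, and $c$ untouched bits. A transition chooses a bijection, records its name, and applies it to $(x,y)$. The old state and the two packets determine the new state, so the automaton is deterministic. The start state is $(0,0)$. Its observation clears the name bits, and all other observations are $\bot$.

Order the name bits first, followed by the low bits of $x$ and $y$, interleaved from the least significant. An SPP for a transition needs to remember only the chosen bijection, a carry, and at most two recent bits. These data and the old state determine the new state. Each label therefore has size $O(b)$.

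Label the edge $v\to g(v)$ of $G$ by the packet consisting of the name of $g$, the low bits of $g(v)$, and $c$ zeros. With base vertex $(0,0)$, the graph satisfies (R1). The language $K(G)$ is the slice of $L$ between all-zero packets. Finally, $\nu/m=k/2^{c+3}$. Lemma 4.3 gives the height bound, and Lemma 2.1(b) gives the size bound. ∎

### A.3 Finite Languages

*Proof of Lemma 6.5.* Identify the states with $\{0,1\}^{\log_2k}$, and choose $t$ with $T^2\le2^t<2T^2$. Consider the tabulation hash [5]
$$g(\alpha)=\bigoplus_{f\in F}g_f(\alpha.f),$$
with independent random tables $g_f\colon V\to\{0,1\}^t$. Two distinct packets collide with probability $2^{-t}$. So $g$ is injective on a given member of $\mathcal A$ with probability at least $1/2$. By a union bound, we can fix hashes $g^{1},\dots,g^{\Lambda}$ such that every member of $\mathcal A$ has an injective one.

Let $\theta(\alpha)=\bigoplus_j\tau_j(g^{j}(\alpha))$, where the $\tau_j$ are independent random tables from $\{0,1\}^t$ to the states. On a member of $\mathcal A$, one summand is uniformly random and independent of the others. This proves the first property.

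Each bit of $g^j$ is a parity of $|F|$ single-field tests of size $O(|V|)$. Each bit of $\tau_j$ has a disjunctive normal form of size $O(t2^t)$. Each bit of $\theta$ is a parity of $\Lambda$ compositions of these. Parity has formulas of quadratic size, and negations can be pushed to the primitive tests. This proves the second property. ∎

*Proof of Theorem 6.6.* Gruber and Johannsen [12] show that, for infinitely many $k$, there is a finite language $K\subseteq\{0,1\}^*$ with a $k$-state DFA whose regular expressions all have size $k^{\Omega(\log k)}$. Take a one-bit header and $L=\{\alpha w\beta\mid w\in K\}$. The DFA gives an SNKA with labels of constant size. Words of $K$ have length less than $k$, so $|L|\le2^{k+2}$.

It suffices to turn a program of size $S$ for $L$ into a regular expression of size $\mathrm{poly}(S)$ for $K$. Apply Thompson's construction, with two states per syntax node, and take the product with $\mathsf{Pk}$ as in Theorem 3.3. This gives an NFA for $K$ with four states per syntax node. Its edges join only states of equal or adjacent syntax nodes, if we route the link between the two parts of a product through one extra state of their parent. With that convention there are at most six states per node.

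For a connected set $U$ of syntax nodes and any two NFA states, consider the labels of paths between them whose interior states belong to $U$. Let $\rho(j)$ bound the size of regular expressions for these languages when $|U|\le j$. Then $\rho(0)=O(1)$.

Deleting a centroid of $U$ leaves at most three connected parts, each of size at most $|U|/2$, with no NFA edges between them. Paths whose interior avoids the centroid are described by a sum of at most three expressions. We then admit the centroid's states one at a time, using the usual recurrence
$$E'(p,q)=E(p,q)+E(p,x)\,E(x,x)^*\,E(x,q).$$
Each step multiplies the size by a constant. Hence $\rho(j)=O(\rho(\lfloor j/2\rfloor))$, and $\rho(S)=\mathrm{poly}(S)$. ∎
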